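# The Sharp Multiplicative Factor from a PAC-Bayes Posterior to a Linear Classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC-Bayes theory controls the error of a stochastic classifier. For the Gaussian posteriors used in margin bounds, one linear classifier has at most twice that error under every data distribution. In this paper we ask what replaces the factor 2 when the posterior is arbitrary, and whether the answer must depend on the dimension. For posteriors within KL divergence $K$ of the uniform prior on the sphere of $\mathbb R^d$, we prove that the best factor is $\min\{d+1,(2+o(1))K/\ln K\}$. For the $l_p$ prior the leading constant becomes $\max\{2,p/(p-1)\}$, and for the $l_1$ prior the logarithm disappears. The upper bounds come from a centerpoint theorem in which the dimension is replaced by the divergence from a log-concave measure. We prove a matching converse for every log-concave prior with i.i.d. coordinates. We also determine the factor, which is much smaller, for mixtures of the Gaussian posteriors.

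## 1 Introduction

A PAC-Bayes margin bound is obtained in two steps. The PAC-Bayes theorem [1] first bounds the error of a randomly drawn linear classifier. The randomness is then removed by voting, at the cost of a factor 2 [2, 3]. Jin and Wang [4] showed that the first step benefits from finite dimension: their complexity term increases with the dimension and has a finite limit. The second step looks dimensionality independent, and its refinements [2, 4, 5] aim at bringing the factor closer to 1.

However, the second step returns a *linear* classifier only because the Gaussian posterior is symmetric. The PAC-Bayes theorem holds for all posteriors, and in general the vote is not linear. Representing a posterior by one linear classifier is the goal of Bayes point machines [6]. Gilad-Bachrach et al. [7, 8] related the resulting loss to halfspace depth. In this way Grünbaum's inequality [9] gives the factor $e$ for log-concave posteriors, and the centerpoint theorem [10, 11] gives $d+1$ for all posteriors. The former excludes multimodal posteriors, and the latter is useless in high dimension. The no-dimension centerpoint theorem of Adiprasito et al. [12] produces a deep ball instead of a deep point, so it gives no guarantee for examples close to the decision boundary.

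A posterior that is useful in a PAC-Bayes bound always has one more property: its KL divergence $K$ from the prior is limited. We ask whether this alone controls the factor. It does, and we find the factor together with its leading constant. For the prior of [4], the worst case equals $d+1$ until $d$ reaches about $2K/\ln K$, and to first order it stays there as $d\to\infty$. For other log-concave priors, the answer is governed by how fast the moments of linear functions grow.

We know of no published bound on depth in terms of this divergence. The closest geometric result is that of Karasev et al. [13], who showed that every $d$-simplex has a normalized solid angle of at most $d^{-(1/2-o(1))d}$. In our setting this concerns a Gaussian prior and exactly $d+1$ examples, each misclassified with probability $1/(d+1)$. We need to handle any number of examples, in a dimension unrelated to the error probability, and we allow any log-concave prior.

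Section 2 fixes notation and recalls earlier results. Section 3 states our results, and Section 4 concludes. Complete proofs follow the conclusion.

## 2 Background

Let $d\ge2$, and let $\mathcal D$ be a distribution of examples $(x,y)$ with $x\in\mathbb R^d\setminus\{0\}$ and $y\in\{-1,1\}$. The homogeneous linear classifier $c_w$ has error $er_{\mathcal D}(c_w)=P_{\mathcal D}(y\langle w,x\rangle\le0)$. Priors $P$ and posteriors $Q$ are distributions of $w$ with densities on $\mathbb R^d$. We write $er_{\mathcal D}(Q)=E_{w\sim Q}\,er_{\mathcal D}(c_w)$, and $er_{\mathcal S}(Q)$ for the same quantity on a sample $\mathcal S$ of $n$ i.i.d. examples. The Bernoulli KL divergence is denoted by $kl$, the standard normal distribution function by $\Phi$, and $\overline\Phi=1-\Phi$.

**Theorem 2.1** ([1, 3]). *Fix $P$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $Q$ satisfies*
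$$kl\big(er_{\mathcal S}(Q)\,\|\,er_{\mathcal D}(Q)\big)\le\frac{KL(Q\|P)+\ln\frac{n+1}{\delta}}{n}.$$

Margin bounds use $Q(\mu,\hat w)=\mathcal N(\mu\hat w,I)$ with $\|\hat w\|=1$. Jin and Wang [4] project this posterior to the sphere, where its divergence from the uniform prior is at most $\frac d2\ln(1+\mu^2/d)$. They then apply
$$er_{\mathcal D}(c_{\hat w})\le2\,er_{\mathcal D}(Q(\mu,\hat w))\qquad\text{for all }\mathcal D.\tag{1}$$

We define the *multiplicative factor* of a general posterior as the best constant in such an inequality:
$$F(Q)=\inf\{F:\ \text{there is }u\ne0\text{ with } er_{\mathcal D}(c_u)\le F\,er_{\mathcal D}(Q)\text{ for all }\mathcal D\}.$$
The order of the quantifiers matters. For one fixed $\mathcal D$, a draw from $Q$ has error $er_{\mathcal D}(Q)$ on average. Here, as in (1), the same classifier must work on every subpopulation and on test distributions chosen after seeing it.

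The affine counterpart of $1/F(Q)$ is the maximal halfspace (Tukey) depth
$$\operatorname{dep}(Q)=\sup_{u\in\mathbb R^d}\ \inf\{Q(H):H\text{ is a closed halfspace containing }u\}.$$

**Proposition 2.2** ([7–11]). *Every $Q$ satisfies $F(Q)\le d+1$ and $1/\operatorname{dep}(Q)\le d+1$. If $Q$ is log-concave, both quantities are at most $e$.*

We will use the following facts. Here $C_0,c_0,L$ are positive absolute constants and $\|\xi\|_r=(E|\xi|^r)^{1/r}$. Recall that log-concavity is preserved by affine maps and by conditioning on convex sets.

**Theorem 2.3.**

(a) ([9, 14]) *A closed halfspace containing the mean of a log-concave distribution has probability at least $1/e$.*

(b) (Borell, see [15]) *A real log-concave variable satisfies $\|\xi\|_r\le C_0\frac rm\|\xi\|_m$ for $r\ge m\ge1$.*

(c) ([14]) *A log-concave density on $\mathbb R$ with mean $0$ and variance $1$ is at least $c_0$ on $[-c_0,c_0]$.*

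(d) (Klartag and Lehec [16]; see [15] for this equivalent form) *A log-concave density on $\mathbb R^k$ with covariance $\Sigma$ is at most $L^k/\sqrt{\det\Sigma}$.*

Part (d) is the slicing theorem. For a Gaussian prior we need it only for Gaussian densities, where it is immediate. We also use the Donsker–Varadhan inequality, valid for every bounded function $T$:
$$KL(Q\|P)\ge E_QT-\ln E_Pe^{T}.\tag{2}$$

## 3 Theoretical Results

For $1\le p<\infty$, let the $l_p$ prior $P_p$ have density proportional to $\exp(-\sum_j|w_j|^p)$, and put
$$F_p(K,d)=\sup\{F(Q):KL(Q\|P_p)\le K\}.$$
The factor depends only on the law of $w/\|w\|$. Projection to the sphere does not increase the divergence, and attaching an independent radius with the law it has under $P_2$ preserves it. Hence $F_2(K,d)$ is also the worst factor among posteriors on the sphere within divergence $K$ of the uniform prior, which is the setting of [4]. Our main result is the following.

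**Theorem 3.1.** *Let $1<p<\infty$ and $q=\max\{2,p/(p-1)\}$. There are constants $C_p,K_p$ such that, for all $d\ge2$ and $K\ge K_p$,*
$$\min\Big\{d+1,\ \frac{qK}{\ln K}\Big\}\ \le\ F_p(K,d)\ \le\ \min\Big\{d+1,\ \frac{qK}{\ln K}\Big(1+C_p\frac{\ln\ln K}{\ln K}\Big)\Big\}.\tag{3}$$
*The same bounds hold when $F(Q)$ is replaced by $1/\operatorname{dep}(Q)$.*

In particular, every distribution within divergence $K$ of a Gaussian, in any dimension, has a point of depth at least
$$(1-o(1))\frac{\ln K}{2K},$$
and the constant 2 cannot be improved.

The constant $q$ diverges as $p\to1$. The next proposition covers this endpoint, and gives an explicit bound for every $K$.

**Proposition 3.2.** *If $P$ is log-concave and $K=KL(Q\|P)$, then $F(Q)$ and $1/\operatorname{dep}(Q)$ are at most $5K+11$. Moreover, $F_1(K,d)\ge\min\{d+1,cK\}$ for an absolute constant $c>0$.*

Thus the $l_2$ geometry associated with SVM saves a logarithm, while the $l_1$ geometry associated with boosting does not.

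### 3.1 General Log-Concave Priors

The property of the prior behind this saving is its moment growth. For an integer $m\ge2$ let
$$\beta_P(m)=\sup_{f\ne0\text{ affine}}\frac{\|f\|_{L^m(P)}}{\|f\|_{L^2(P)}},\qquad \Lambda_P(m)=\max\Big\{2,\ \ln\frac m{\beta_P(m)}\Big\}.$$
For a Gaussian prior, $\Lambda_P(m)=\frac12\ln m+O(1)$. For the $l_1$ prior it is bounded.

**Theorem 3.3.** *There is an absolute constant $C$ with the following property. Let $P$ be log-concave on $\mathbb R^d$, let $m\ge2$ be an integer, and put $\Lambda=\Lambda_P(m)$. If*
$$KL(Q\|P)<m(\Lambda-C\ln\Lambda),$$
*then $F(Q)<m$ and $\operatorname{dep}(Q)\ge1/m$.*

There is a converse for all priors with i.i.d. coordinates.

**Theorem 3.4.** *Let $\pi$ be a log-concave density on $\mathbb R$ and $m\ge2$ an integer. Let $K_\pi(m)$ be the infimum of $KL(Q\|\pi^{\otimes d})$ over all $d$ and all $Q$ with $F(Q)\ge m$. Put $\Lambda=\inf_d\Lambda_{\pi^{\otimes d}}(m)$. Then, for an absolute constant $C$,*
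$$\max\Big\{m(\Lambda-C\ln\Lambda),\ \frac{m-11}5\Big\}\ \le\ K_\pi(m)\ \le\ m(\Lambda+C).$$

So for $m\ge12$ the divergence needed to force a factor $m$ is of order $m\Lambda$. It equals $(1+o(1))m\Lambda$ whenever $\Lambda\to\infty$.

The idea behind Theorem 3.3 is as follows. A factor $m$ is witnessed by finitely many margins that sum to zero, although each is negative with probability at most $1/m$. Rare negative values must then balance typical positive values, so the typical values are unusually small. We find nearly $m$ margins for which being this small costs, on average, nearly $\Lambda$ nats each. To obtain the leading constant, we must allow their scale to vary with the classifier. A symmetry between the rank of a margin and the quantile of the scale cancels this variation.

### 3.2 Improving the Factor for Gaussian Mixtures

Pooling several trained classifiers leads to a mixture of the posteriors $Q(\mu,\hat w)$ over $\hat w$. By convexity of the divergence, such a mixture obeys the stochastic bound of [4] with the same complexity term. Inequality (1) can fail for it, but the loss is much smaller than Theorem 3.1 allows at $K=\mu^2/2$.

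**Proposition 3.5.** *Let $Q$ be a mixture of the posteriors $Q(\mu,\hat w)$ with a common $\mu>0$. Let $u=E\hat w$, or any nonzero vector if this mean is zero. If $t>0$ solves $\overline\Phi(t)=t/(t+\mu)$, then*
$$er_{\mathcal D}(c_u)\le\frac{1+\mu/t}{\Phi(\mu)}\,er_{\mathcal D}(Q)\qquad\text{for all }\mathcal D.$$
*As $\mu\to\infty$, uniformly in $d$, the supremum of $F(Q)$ over these mixtures is*
$$(1+o(1))\min\Big\{d+1,\ \frac{\mu}{\sqrt{2\ln\mu}}\Big\}.$$

## 4 Conclusion

We have determined the cost of replacing an arbitrary posterior by one linear classifier. Like the complexity term of [4], it depends on the dimension and remains finite as the dimension grows. For the uniform prior on the sphere it is $\min\{d+1,(2+o(1))K/\ln K\}$.

Two questions remain. When $\Lambda$ is bounded, as for the $l_1$ prior, we obtain the order of the factor but not its leading constant. Also, the proof of Theorem 3.1 shows that the classifier exists without giving an efficient way to compute it from samples of $Q$.

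## Proofs

Constants denoted by $C$ are absolute, and those denoted by $C_p$ depend only on $p$. Both may change from line to line.

For a real $m\ge1$, an *$m$-obstruction* for $Q$ is a finite family of nonconstant affine functions $f_1,\dots,f_N$ such that
$$\sum_jf_j\equiv0,\qquad Q(f_j\le0)\le1/m\quad\text{for all }j.$$
The first lemma is the standard duality behind centerpoint theorems.

**Lemma A.1.** *(a) $F(Q)\ge m$ if and only if there is an $m$-obstruction consisting of linear functions.*

*(b) If $\operatorname{dep}(Q)<1/m$, there is an $m$-obstruction. If there is an $m$-obstruction, then $\operatorname{dep}(Q)\le1/m$.*

**Proof.** (a) Since $Q$ has a density, $e_Q(z)=Q(\langle w,z\rangle\le0)$ is continuous on the unit sphere. For a unit vector $u$ put
$$\rho(u)=\min\{e_Q(z):\|z\|=1,\ \langle u,z\rangle\le0\}.$$
The best factor for $c_u$ is $1/\rho(u)$: point masses $\mathcal D$ show necessity, and integration over $z=yx/\|x\|$ shows sufficiency. The minimum equals the infimum over the open hemisphere, so $\rho$ is upper semicontinuous and attains its maximum.

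Let $Z$ be the compact set of unit vectors with $e_Q(z)\le1/m$. Then $F(Q)\ge m$ if and only if every $u$ has some $z\in Z$ with $\langle u,z\rangle\le0$. By separation this is equivalent to $0\in\operatorname{conv}Z$, that is, to the existence of a linear $m$-obstruction.

(b) Suppose $\operatorname{dep}(Q)<1/m$, and consider all halfspaces $\{f\ge0\}$ with $Q(f\le0)\le1/m$. Every point lies in a closed halfspace of mass less than $1/m$. After a slight shift of its boundary, we see that the point lies outside a member of our family. Finitely many members have a bounded intersection, so by compactness finitely many have an empty intersection. By Farkas' lemma, positive multiples of some of their defining functions sum to $-1$. Adding $1$ to one of these gives an obstruction.

Conversely, given an obstruction, every point lies in one of the halfspaces $\{f_j\le0\}$. □

The lower bounds in Theorems 3.1 and 3.4 use the classical extremal configuration for the centerpoint theorem. Suppose $m$ nonzero linear functions $f_i$ sum to zero, and let $E_i$ be sets of positive prior mass such that $f_j>0$ on $E_i$ for all $j\ne i$. Then $f_i<0$ on $E_i$, so these sets are disjoint. The functions form an $m$-obstruction for $Q=\frac1m\sum_iP(\cdot\mid E_i)$. Hence
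$$F(Q)\ge m,\qquad\operatorname{dep}(Q)\le\frac1m,\qquad KL(Q\|P)\le\frac1m\sum_i\ln\frac1{P(E_i)}.\tag{4}$$

**Proof of Theorem 3.1.** *Upper bound.* We apply Theorem 3.3, which is proved below. Under $P_p$,
$$\ln Ee^{tw_1}\le C_p(t^2+|t|^q).$$
This follows from symmetry for $|t|\le1$ and from Young's inequality for $|t|\ge1$. Since $q\ge2$, independence gives the same bound for $\xi=\langle z,w\rangle$ with any unit vector $z$. Taking $t=m^{1/q}$ in $|\xi|^m\le(m/t)^m(e^{t\xi}+e^{-t\xi})$ gives $\|\xi\|_m\le C_pm^{1-1/q}$.

The variable $\xi$ is centered and its variance depends only on $p$. Thus $\beta_{P_p}(m)\le C_pm^{1-1/q}$, and for large $m$,
$$\tfrac1q\ln m-C_p\le\Lambda_{P_p}(m)\le\ln m.$$
By Theorem 3.3, both $F(Q)$ and $1/\operatorname{dep}(Q)$ are at most $m$ whenever $K<\frac mq(\ln m-C_p\ln\ln m)$. This condition holds for
$$m=\Big\lfloor\frac{qK}{\ln K}\Big(1+C_p'\frac{\ln\ln K}{\ln K}\Big)\Big\rfloor$$
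when first $C_p'$ and then $K$ are large enough. The bound $d+1$ is Proposition 2.2.

*Lower bound.* Here we also allow $p=1$, with $1/q=0$. Fix an integer $2\le m\le d+1$, and put $k=m-1$ and $t=m^{1-1/q}$. For $p\le2$ let $U$ be the $k\times k$ identity. For $p>2$ let $U$ be an orthogonal matrix with entries bounded in absolute value by $\sqrt{2/k}$, such as the discrete cosine transform. Define $v\in\mathbb R^k$ by $(w_1,\dots,w_k)=Uv$, and set
$$f_0=\frac1m\sum_{l=1}^kv_l,\qquad f_j=f_0-v_j\quad(1\le j\le k).$$
These $m$ functions sum to zero. Let
$$E_0=\Big\{-\tfrac1m<v_j<-\tfrac1m+\tfrac1{m^2}\ \text{ for all }j\Big\},$$
$$E_i=\Big\{t<v_i<t+1,\ \ 0<v_j<\tfrac tm\ \text{ for }j\ne i\Big\}\qquad(1\le i\le k).$$
On $E_0$ we have $f_0>-k/m^2>v_j$ for all $j$. On $E_i$ with $i\ge1$ we have $f_0>t/m$. In both cases $f_j>0$ on $E_i$ for every $j\ne i$.

If $p\le2$, then $\sum_{j\le k}|w_j|^p\le(2t)^p+m\le5m$ on these sets. If $p>2$, then $\|v\|_1\le3\sqrt m$, so $|w_j|\le6$ for $j\le k$. In either case the density of $v$ is at least $e^{-C_pm}$ there. In the coordinates $v$, the volume of $E_0$ is at least $m^{-2m}$, and that of every other $E_i$ is at least $(t/m)^m$. So (4) gives a posterior with $F(Q)\ge m$, $\operatorname{dep}(Q)\le1/m$ and
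$$KL(Q\|P_p)\le\frac mq\ln m+C_pm.\tag{5}$$
For $p>1$ take $m=\min\{d+1,\lceil qK/\ln K\rceil\}$. Since $\ln m\le\ln K-\ln\ln K+C_p$, the right side of (5) is at most $K$ for large $K$. □

**Proof of Proposition 3.2.** By Lemma A.1, the upper bounds follow if every $m$-obstruction satisfies $m\le5K+11$. We use the center of gravity method [17].

Let $A_0=\mathbb R^d$. Given $A_{k-1}$, choose an $f_j$ that is nonpositive at the mean of $P(\cdot\mid A_{k-1})$, or any $f_j$ if $P(A_{k-1})=0$. Set $A_k=A_{k-1}\cap\{f_j>0\}$. Theorem 2.3(a) and the union bound give
$$P(A_k)\le(1-1/e)^k,\qquad Q(A_k)\ge1-k/m.$$
Let $\tau=\sum_{k=1}^{\lfloor m\rfloor}1_{A_k}$. Then $E_Q\tau\ge(m-1)/2$. Comparison with a geometric variable gives
$$E_Pe^{2\tau/5}\le\frac{e^{-1}}{1-(1-e^{-1})e^{2/5}}<e^2.$$
Now (2) yields $K\ge(m-1)/5-2$, as required.

For $p=1$, inequality (5) reads $KL(Q\|P_1)\le Cm$. This gives the lower bound, the case of bounded $K$ being covered by $F(Q)\ge1$. □

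Theorem 3.3 needs two more lemmas. The first rescales an obstruction so that all its members share one scale $a(w)$. Its proof uses Nash's fixed point map [18].

**Lemma A.2.** *Let $f_1,\dots,f_N$ be nonconstant affine functions and $0<\eta<1$. There are a probability vector $b$ with positive entries and a $Q$-almost surely positive function $a(w)$ such that, with $g_j=f_j/b_j$ and $\theta_j=|g_j|/(|g_j|+a)$,*
$$\sum_jb_j\theta_j=\eta\quad Q\text{-a.s.},\qquad Q(|g_j|>a)\le2\eta\quad\text{for all }j.\tag{6}$$

**Proof.** Almost surely no $f_j(w)$ vanishes. For such a $w$ and any probability vector $b$, the function
$$a\mapsto\sum_jb_j\frac{|f_j(w)|}{|f_j(w)|+ab_j}$$
decreases strictly from 1 to 0. It therefore equals $\eta$ at a unique point $a_b(w)>0$, which is continuous in $(b,w)$. By dominated convergence,
$$\rho_j(b)=E_Q\frac{|f_j|}{|f_j|+a_bb_j}$$
is continuous on the closed simplex. Also $\sum_jb_j\rho_j(b)=\eta$.

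Put $S(b)=\sum_j(\rho_j(b)-\eta)_+$. By Brouwer's theorem the map
$$b_j\mapsto\frac{b_j+(\rho_j(b)-\eta)_+}{1+S(b)}$$
has a fixed point, at which $b_jS=(\rho_j-\eta)_+$. If $S>0$, then $\rho_j>\eta$ whenever $b_j>0$, contradicting $\sum_jb_j\rho_j=\eta$. Hence $\rho_j\le\eta$ for all $j$. This forces $b_j>0$, since $b_j=0$ would give $\rho_j=1$.

Take $a=a_b$. The event $|g_j|>a$ is the event $\theta_j>1/2$, and $E_Q\theta_j=\rho_j\le\eta$. Markov's inequality completes the proof. □

The second lemma combines Carathéodory's theorem, which is exact, with Maurey's lemma [19], which is dimension free. It is an elementary second moment form of Bansal's rounding with slack [20]. We include a proof.

**Lemma A.3.** *Let $b$ be a probability vector, let $\phi_j\in\mathbb R^\nu$, and let $v_j$ lie in the unit ball of a Hilbert space. For every integer $s\ge1$ there is a probability vector $\lambda$ with at most $\nu+2s$ nonzero entries such that*
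$$\sum_j(\lambda_j-b_j)\phi_j=0,\qquad\Big\|\sum_j(\lambda_j-b_j)v_j\Big\|^2\le\frac{\nu+s+1}{s^2}.$$

**Proof.** Put $\kappa=(\nu+s+1)/s$ and
$$\Psi(\lambda)=\Big\|\sum_j(\lambda_j-b_j)v_j\Big\|^2+\kappa\sum_j\lambda_j\Big(\frac1s-\lambda_j\Big)_+.$$
Start from $\lambda=b$, where $\Psi\le\kappa/s$. Call $j$ active if $0<\lambda_j<1/s$.

Suppose that $r\ge\nu+s+1$ indices are active. The vectors $z$ supported on them with $\sum z_j=0$ and $\sum z_j\phi_j=0$ form a space of dimension at least $r-\nu-1$. The quadratic form $\|\sum z_jv_j\|^2$ has trace at most $r$ on this space. So some unit vector $z$ in it satisfies
$$\Big\|\sum_jz_jv_j\Big\|^2\le\frac r{r-\nu-1}\le\kappa.$$
Consequently $t\mapsto\Psi(\lambda+tz)$ is concave on the compact interval where the active coordinates stay in $[0,1/s]$. Moving to one of its endpoints does not increase $\Psi$, preserves the linear constraints, and reduces the number of active indices.

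When the process stops, at most $\nu+s$ indices are active and at most $s$ entries are at least $1/s$. The norm bound follows from $\Psi\le\kappa/s$. □

**Proof of Theorem 3.3.** Write $K=KL(Q\|P)$ and $\beta=\beta_P(m)$. By Lemma A.1 it suffices to show that an $m$-obstruction $f_1,\dots,f_N$ forces $K\ge m(\Lambda-C\ln\Lambda)$.

We may assume $K\le m\Lambda$. By increasing $C$, we may also assume that $\Lambda$ exceeds any given absolute constant. In particular $\Lambda=\ln(m/\beta)$, and $m\ge e^\Lambda$ because $\beta\ge1$. Set
$$s=\lceil m/\Lambda\rceil,\qquad\eta=s/m,\qquad m_0=m-6s.$$
Then $1/\Lambda\le\eta\le2/\Lambda<1/16$ and $\eta^5m\ge8$. Let $\mathcal H$ be the space of affine functions with the inner product of $L^2(P)$ and norm $\|\cdot\|$.

*Step 1: the posterior is wide in only a few directions.* Let $r=(m\Lambda+1)/\eta$, so that $m\le r\le2m\Lambda^2$, and let $A=\{dQ/dP\le e^r\}$. Since $E_Q(\ln\frac{dQ}{dP})_+\le K+1$, we have $Q(A^c)\le\eta$. By Theorem 2.3(b),
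$$\|f\|_{L^r(P)}\le B\|f\|\quad\text{for all }f\in\mathcal H,\qquad B=2C_0\Lambda^2\beta.$$
Let $X(w)\in\mathbb R^s$ list the values of any $s$ orthonormal elements of $\mathcal H$. The unit sphere of $\mathbb R^s$ has a $\frac12$-net of size at most $5^s$, so
$$(E_P|X|^r)^{1/r}\le2\cdot5^{s/r}B\le10B.$$
It follows that
$$E_Q[|X|^21_A]\le\big(e^rE_P|X|^r\big)^{2/r}\le(10eB)^2.$$
Put $M=10eB/\sqrt s$. The quadratic form $f\mapsto E_Q[f^21_A]$ on $\mathcal H$ therefore has at most $s-1$ eigenvalues larger than $M^2$. Let $V_0$ be spanned by the corresponding eigenvectors and the constants. Then $\dim V_0\le s$, and
$$E_Q[f^21_A]\le M^2\|f\|^2\qquad\text{for all }f\perp V_0.\tag{7}$$

*Step 2: choosing the margins.* Apply Lemma A.2 to obtain $b,a,g_j,\theta_j$. Note that $\sum_jb_jg_j=0$. For $k=1,\dots,m_0$, let
$$\sigma_k=\max_j\operatorname{dist}(g_j,V_{k-1}),$$
let $h_k$ be a $g_j$ attaining the maximum, and put $V_k=V_{k-1}+\mathbb Rh_k$. The sequence $\sigma_k$ is nonincreasing. Define
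$$R=\frac{\sqrt{\eta^5m/8}}{M},\qquad\ell=\ln R,\qquad\alpha_k=\frac{\sigma_k}R.$$
Since $R=\eta^3m/(10e\sqrt8\,B)$, we have
$$\ell=\Lambda-5\ln\Lambda+O(1),\qquad0<\ell\le\Lambda.\tag{8}$$

*Step 3: the distances control the quantiles of the scale.* We claim that
$$Q(a\le\alpha_k)\ge\frac{m_0-k+1}m\qquad(1\le k\le m_0).\tag{9}$$
Fix $k$, and let $\phi_j$ be the orthogonal projection of $g_j$ onto $V_{k-1}$. Apply Lemma A.3 with $\nu=s+k-1$ and
$$v_j=\frac1{\sqrt2}\Big(\frac{g_j-\phi_j}{\sigma_k},\ \theta_j\Big)\in\mathcal H\oplus L^2(Q),$$
where the first component is taken to be zero if $\sigma_k=0$. We obtain a probability vector $\lambda$ with at most $k-1+3s$ nonzero entries. The function
$$G=\sum_j\lambda_jg_j=\sum_j(\lambda_j-b_j)(g_j-\phi_j)$$
is orthogonal to $V_{k-1}$, and hence to $V_0$. Using $\nu+s+1\le m$ and (6), we get
$$\|G\|^2\le\frac{2\sigma_k^2}{\eta^2m},\qquad E_Q\Big(\sum_j\lambda_j\theta_j-\eta\Big)^2\le\frac2{\eta^2m}.\tag{10}$$
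Consider the following four events under $Q$.

1. Some $g_j$ with $\lambda_j>0$ is nonpositive. This has probability at most $(k-1)/m+3\eta$.
2. The event $A^c$. This has probability at most $\eta$.
3. The event $A\cap\{G^2>2M^2\sigma_k^2/(\eta^3m)\}$. By (7), (10) and Markov's inequality, this has probability at most $\eta$.
4. The event $\sum_j\lambda_j\theta_j<\eta/2$. By (10), this has probability at most $8/(\eta^4m)\le\eta$.

With probability at least $1-(k-1)/m-6\eta=(m_0-k+1)/m$, none of them occurs. In that case, since $a\theta_j\le|g_j|$,
$$\frac{a\eta}2\le\sum_j\lambda_j|g_j|=G\le\frac{\sqrt2\,M\sigma_k}{\sqrt{\eta^3m}},$$
which says that $a\le\alpha_k$. This proves (9). As $a>0$ almost surely, it also shows that every $\sigma_k$ is positive.

*Step 4: a test function with a large posterior mean.* For $1\le k,i\le m_0$, let $\chi_{ki}$ be the number
$$\ln(\sigma_k/\alpha_i)=\ell+\ln\sigma_k-\ln\sigma_i$$
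clipped to the interval $[0,2\ell]$. Put $\chi_{k0}=0$. Then $\chi_{ki}$ is nondecreasing in $i$, and
$$\chi_{ki}+\chi_{ik}=2\ell\qquad(1\le k,i\le m_0).\tag{11}$$
Define $T_0=0$ and
$$T_i(w)=\sum_{k=1}^{m_0}\chi_{ki}\,1\{|h_k(w)|\le\alpha_i\}\qquad(1\le i\le m_0).$$
Let $I(w)$ be the number of indices $i\in\{1,\dots,m_0\}$ with $a(w)\le\alpha_i$, and let $T=T_I$. Since the $\alpha_i$ are nonincreasing, $I\ge i$ holds exactly when $a\le\alpha_i$. In particular,
$$T\ge\sum_k\big(\chi_{kI}-2\ell\cdot1\{|h_k|>a\}\big).$$
By (9) and summation by parts,
$$E_Q\chi_{kI}=\sum_{i=1}^{m_0}(\chi_{ki}-\chi_{k,i-1})\,Q(I\ge i)\ge\frac1m\sum_{i=1}^{m_0}\chi_{ki}.$$
Summing over $k$ and using (11), (6) and $\eta\ell\le2$, we obtain
$$E_QT\ge\frac{m_0^2}m\,\ell-4\eta m\ell\ge(1-16\eta)m\ell\ge m(\ell-32).\tag{12}$$

*Step 5: its exponential moment under the prior.* Let $J\subseteq\{1,\dots,m_0\}$ be nonempty. Under $P$, the vector $(h_k)_{k\in J}$ is log-concave. By Gram–Schmidt, its covariance determinant is the product of the squared distances from each $h_k$ to the span of the constants and the preceding entries. That span lies in $V_{k-1}$, so the determinant is at least $\prod_{k\in J}\sigma_k^2$. Theorem 2.3(d) gives
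$$P\big(|h_k|\le\alpha_i\text{ for all }k\in J\big)\le\prod_{k\in J}\frac{2L\alpha_i}{\sigma_k}.$$
Also $e^{\chi_{ki}}\le1+\sigma_k/\alpha_i$. Expanding the following product, we find that for $i\ge1$,
$$E_Pe^{T_i}\le E_P\prod_{k}\Big(1+\frac{\sigma_k}{\alpha_i}1\{|h_k|\le\alpha_i\}\Big)\le(1+2L)^{m}.$$
Therefore
$$\ln E_Pe^T\le\ln\sum_{i=0}^{m_0}E_Pe^{T_i}\le Cm.$$
Together with (2), (12) and (8), this yields $K\ge m(\Lambda-5\ln\Lambda-C)$, which proves the theorem. □

**Proof of Theorem 3.4.** For $C\ge5$, the function $(x-C\ln x)_+$ is nondecreasing on $[2,\infty)$. So the lower bound follows from Theorem 3.3 and Proposition 3.2.

For the upper bound, choose $P_0=\pi^{\otimes d_0}$ with $\Lambda_{P_0}(m)\le\Lambda+1$, and put $\beta=\beta_{P_0}(m)$. Let $\xi$ maximize $\|\xi\|_m$ among affine functions with mean 0 and variance 1 under $P_0$. Splitting an affine function into its mean and its centered part shows that $\beta\le1+\|\xi\|_m\le2\|\xi\|_m$. The Paley–Zygmund inequality for $|\xi|^m$ and Theorem 2.3(b) give
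$$P_0\big(|\xi|\ge\tfrac12\|\xi\|_m\big)\ge(1-2^{-m})^2(2C_0)^{-2m}.$$
After a change of sign if necessary, $P_0(\xi\ge\beta/4)\ge e^{-Cm}$.

Under $P=P_0^{\otimes m}$, let $\xi_1,\dots,\xi_m$ be the independent copies of $\xi$, and set $f_j=\frac1m\sum_l\xi_l-\xi_j$. The constant terms cancel, so these functions are linear. They sum to zero. Put $t=\min\{\beta/4,c_0m\}$ and
$$E_i=\{\xi_i\ge t,\ \ 0<\xi_j<t/m\ \text{ for all }j\ne i\}.$$
On $E_i$ we have $f_j>0$ for $j\ne i$. By Theorem 2.3(c),
$$P(E_i)\ge e^{-Cm}(c_0t/m)^{m-1}.$$
Since $\ln(m/t)\le\Lambda+C$, the upper bound follows from (4). □

**Proof of Proposition 3.5.** We first show that
$$\overline\Phi(x)\ge\Phi(\mu)\,\frac{t-x}{t+\mu}\qquad\text{for all }x\ge-\mu.\tag{13}$$
For $x\ge t$ the right side is nonpositive. For $0\le x\le t$ it is at most $t/(t+\mu)=\overline\Phi(t)\le\overline\Phi(x)$. On $[-\mu,0]$ the inequality holds at both endpoints, and $\overline\Phi$ is concave there. This proves (13).

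Let $z$ be a unit vector with $\langle u,z\rangle\le0$. The variable $\mu\langle\hat w,z\rangle$ is at least $-\mu$ and has nonpositive mean. By (13),
$$e_Q(z)=E\,\overline\Phi(\mu\langle\hat w,z\rangle)\ge\Phi(\mu)\frac t{t+\mu}.$$
Integrating over $\mathcal D$ proves the first claim. The Gaussian tail estimate gives $t\sim\sqrt{2\ln\mu}$, so the asymptotic upper bound follows from this and Proposition 2.2.

For the lower bound let $k=\min\{d,\lfloor\mu/\sqrt{2\ln\mu}\rfloor\}$. Take unit vectors $z_0,\dots,z_k$ forming a centered regular simplex, and let $\hat w$ be uniform on $\{-z_0,\dots,-z_k\}$. Since $\langle-z_i,z_j\rangle=1/k$ for $i\ne j$,
$$e_Q(z_j)\le\frac1{k+1}+\overline\Phi(\mu/k)\le\frac1{k+1}+\frac1\mu=\frac{1+o(1)}{k+1}.$$
As $\sum_jz_j=0$, Lemma A.1 gives $F(Q)\ge(1-o(1))(k+1)$. □

## References

[1] David A. McAllester. Some PAC-Bayesian theorems. *Machine Learning*, 37(3):355–363, 1999.

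[2] John Langford and John Shawe-Taylor. PAC-Bayes & margins. In *Advances in Neural Information Processing Systems*, 2002.

[3] John Langford. Tutorial on practical prediction theory for classification. *Journal of Machine Learning Research*, 6:273–306, 2005.

[4] Chi Jin and Liwei Wang. Dimensionality dependent PAC-Bayes margin bound. In *Advances in Neural Information Processing Systems*, 2012.

[5] Alexandre Lacasse, François Laviolette, Mario Marchand, Pascal Germain, and Nicolas Usunier. PAC-Bayes bounds for the risk of the majority vote and the variance of the Gibbs classifier. In *Advances in Neural Information Processing Systems*, 2006.

[6] Ralf Herbrich, Thore Graepel, and Colin Campbell. Bayes point machines. *Journal of Machine Learning Research*, 1:245–279, 2001.

[7] Ran Gilad-Bachrach, Amir Navot, and Naftali Tishby. Bayes and Tukey meet at the center point. In *Conference on Learning Theory*, 2004.

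[8] Ran Gilad-Bachrach and Christopher J. C. Burges. Classifier selection using the predicate depth. *Journal of Machine Learning Research*, 14:3591–3618, 2013.

[9] Branko Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics*, 10:1257–1261, 1960.

[10] Richard Rado. A theorem on general measure. *Journal of the London Mathematical Society*, 21:291–300, 1946.

[11] Christopher G. Small. Measures of centrality for multivariate and directional distributions. *Canadian Journal of Statistics*, 15:31–39, 1987.

[12] Karim Adiprasito, Imre Bárány, Nabil H. Mustafa, and Tamás Terpai. Theorems of Carathéodory, Helly, and Tverberg without dimension. *Discrete & Computational Geometry*, 64:233–258, 2020.

[13] Roman Karasev, Jan Kynčl, Pavel Paták, Zuzana Patáková, and Martin Tancer. Bounds for Pach's selection theorem and for the minimum solid angle in a simplex. *Discrete & Computational Geometry*, 54(3):610–636, 2015.

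[14] László Lovász and Santosh Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30(3):307–358, 2007.

[15] Silouanos Brazitikos, Apostolos Giannopoulos, Petros Valettas, and Beatrice-Helen Vritsiou. *Geometry of Isotropic Convex Bodies*. American Mathematical Society, 2014.

[16] Bo'az Klartag and Joseph Lehec. Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geometric and Functional Analysis*, 35, 2025.

[17] Donald J. Newman. Location of the maximum on unimodal surfaces. *Journal of the ACM*, 12(3):395–398, 1965.

[18] John Nash. Non-cooperative games. *Annals of Mathematics*, 54(2):286–295, 1951.

[19] Gilles Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.

[20] Nikhil Bansal. On a generalization of iterated and randomized rounding. In *ACM Symposium on Theory of Computing*, 2019.
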